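# Weak-to-Strong Generalization Survives Shared Pretraining (for Max-Margin Students)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geng, Hansen and Li showed that finetuning a logistic model on a weaker teacher improves it, provided the errors of the two models are nearly uncorrelated. We ask what happens when the teacher was trained on the student's own data, so that it brings neither new information nor independent randomness. Take Gaussian inputs and a sample size proportional to the dimension. We prove that a max-margin student is improved by *every* weaker teacher that minimizes a convex nonincreasing loss with a ridge penalty. This holds at every sample ratio and for every overlap between the two training sets, and we compute the gain exactly. The choice of student matters: for logistic regression with any fixed positive weight decay, some weaker teacher of the same kind makes the student worse throughout finetuning.

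## 1 Introduction

A pretrained model can become more accurate by imitating a less accurate one [Bur+23]. Geng, Hansen and Li [GHL26] showed that this *weak-to-strong generalization* needs no gap in capacity. It occurs in linear logistic regression whenever the teacher beats chance and the two models err in nearly orthogonal directions. The second condition is automatic for a randomly drawn teacher.

In practice, teachers and students are trained on overlapping data. An experiment in [GHL26, §3.2] finds that the gains persist when the teacher is trained on a subset of the student's sample, but their theory does not say why. The models in that experiment also start from independent random initializations, which could supply the uncorrelated errors. Suppose we remove this last source of independence.

> *Can a fully trained student learn from a weaker teacher that has seen nothing the student has not?*

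We show that for the max-margin student the answer is yes, whichever convex method produced the teacher. The setup is as follows.

**Definition 1 (Shared pretraining).** Fix a unit vector $\theta^*\in\mathbb R^d$. Let $x_i\sim\mathcal N(0,I_d)$ be independent, with $y_i=\operatorname{sgn}\langle\theta^*,x_i\rangle$. A loss $\ell:\mathbb R\to(-\infty,\infty]$ is *admissible* if it is convex, lower semicontinuous and nonincreasing, and $\ell(t)<\ell(0)$ for some $t>0$. For an index set $S$, put
$$w(\ell,S)=\arg\min_w\ \sum_{i\in S}\ell(y_i\langle w,x_i\rangle)+\frac d2\|w\|^2 .$$
The student is $w=w(\ell,S)$ and the teacher is $\tilde w=w(\tilde\ell,\tilde S)$. The index sets do not depend on the data, and as $d\to\infty$,
$$|S|/d\to\alpha>0,\qquad |\tilde S|/d\to\tilde\alpha>0,\qquad |S\cap\tilde S|/d\to\alpha_\cap\ge0 .$$

The *max-margin* classifier has $\ell=0$ on $[1,\infty)$ and $\ell=\infty$ elsewhere. Its direction is the limit of gradient descent on the unregularized logistic loss [SHN+18].

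**Definition 2 (Supervised finetuning, after [GHL26]).** Fix $r>0$, and set $\theta_0=rw/\|w\|$ and $\psi=\tilde w/\|\tilde w\|$. With $\sigma(t)=1/(1+e^{-t})$, SFT iterates
$$\theta_{t+1}=\theta_t-\frac\eta B\sum_{x}\big(\sigma(\langle\theta_t,x\rangle)-\mathbf 1[\langle\psi,x\rangle\ge0]\big)x ,$$
where each step uses $B$ fresh standard Gaussian inputs. The $0/1$ loss is $\mathcal L_{0/1}(\theta)=\frac1\pi\arccos\cos(\theta,\theta^*)$.

**Theorem (informal, see Theorems 7 and 8).** *If the student is the max-margin classifier, then for every weaker admissible teacher and all $\alpha,\tilde\alpha,\alpha_\cap$, early-stopped SFT lowers $\mathcal L_{0/1}$ by a positive constant with high probability. For logistic regression with any weight decay $\lambda>0$, the corresponding statement is false.*

**The class of teachers.** The regularization strength is absorbed into the loss. Admissible teachers therefore include logistic regression with any weight decay, soft-margin SVMs, and the exponential loss. They include the max-margin classifier on a smaller sample. They also include one gradient step from the origin, which corresponds to $\tilde\ell(t)=-t$. The teacher may use exactly the student's data, and it may be barely better than chance.

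**Correlated errors.** When $\alpha_\cap>0$, the errors of the two models stay correlated as $d\to\infty$, and the sufficient condition of [GHL26] can fail (Section 3). SFT helps exactly when this correlation is below a certain threshold. We prove that no weaker admissible teacher reaches the threshold.

**The mechanism.** In high dimension, a convex learner weights each example by a function of the margin the example would have had if it had been left out. For the max-margin classifier this function is a hinge. It ignores all examples above a cutoff, and below the cutoff it has the steepest slope that convexity allows. Every admissible teacher has a flatter weighting. So does the weighting that would extract the most signal. The teacher thus departs from the student in a useful direction, even when it is worse overall.

**The size of the gain.** Suppose $\tilde S\subseteq S$ and $\theta^*$ is uniformly random. Then no finetuned model can have a larger expected cosine with $\theta^*$ than the posterior mean given $S$. The gain therefore comes out of the student's gap to Bayes optimality, and it is modest. Our point is that it is always positive.

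### 1.1 Related Work

Much of the theory of weak-to-strong generalization asks when a student beats its teacher, usually through a difference in capacity [CPS24]. A recent exception with equal capacity is [ZN26]. As in [GHL26], we ask that the student beat its own starting point. Our first-order criterion for improvement is implicit in the introduction of that paper.

The asymptotics of a single convex classifier are well understood [DKT19, MRSY19, AKLZ20]. Joint asymptotics are known for different losses on one Gaussian mixture sample [ML19], for ensembles [LGR+22], and for resampling [CVD+24, BK24]. Proposition 5 is a variant of these results. We prove it because we need two different nonsmooth losses and noiseless labels. Its proof uses known ideas: the contraction for the overlap is from [BK24], the Hilbert-space program follows [BK23], and approximating a minimizer by message passing goes back to [BM12]. These works supply equations for the overlap. Our contribution is an inequality for their solution that holds for all teachers at once.

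Closest in spirit is [DPR26], which shows that an affine mixture of a ridge predictor and its distilled copy generically beats both. There the mixing weight may be negative, so it suffices that a derivative is nonzero. SFT can only move *toward* the teacher, so the sign of the derivative is the whole question. Finally, our threshold is an analogue of the covariance identity that an efficient estimator satisfies [Hau78].

## 2 Technical Overview

### 2.1 Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $N,N'$ be standard normals and $G$ the absolute value of a standard normal, all independent. For $a\in(0,1)$, write
$$s=\sqrt{1-a^2},\qquad H\sim\mathcal N(0,s^2)\text{ independent of }G,\qquad U=aG+H .$$
Thus $U$ is the margin of a fresh example under a unit classifier whose cosine with $\theta^*$ is $a$. Let $\operatorname{prox}_{V\ell}(u)=\arg\min_p\{V\ell(p)+(p-u)^2/2\}$.

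**Definition 3.** A *profile* of $(\ell,\alpha)$ is a triple $(a,R,V)\in(0,1)\times(0,\infty)^2$ whose *response* $f(u)=R^{-1}\operatorname{prox}_{V\ell}(Ru)-u$ satisfies
$$\alpha\,\mathbb Ef(U)^2=s^2,\qquad \alpha\sqrt{2/\pi}\;\mathbb Ef(H)=a,\qquad 1+\alpha\,\mathbb Ef'(U)=V. \tag{1}$$

A proximal map is nondecreasing and 1-Lipschitz, and $\ell$ is nonincreasing. Hence every response satisfies
$$f\ge0,\qquad -1\le f'\le0 . \tag{2}$$
The max-margin response is $f(u)=(\kappa-u)_+$, with $\kappa=1/R$.

Integration by parts gives $\mathbb E[G\chi(G)]=\mathbb E\chi'(G)+\sqrt{2/\pi}\,\chi(0)$ for Lipschitz $\chi$. Given the third equation in (1), the second is therefore equivalent to the first identity below. The other identity is Stein's lemma:
$$\alpha\,\mathbb E[f(U)G]=aV,\qquad \alpha\,\mathbb E[f(U)H]=-(1-V)s^2. \tag{3}$$

The following function is the ideal weighting mentioned in the introduction.

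**Lemma 4.** *Let $\gamma=a/s$, $M=\varphi/\Phi$ and $g(u)=M(\gamma u)/s$. Then $g$ is positive and unbounded, $g'>-a/s^2$, and for every continuous $\chi$ of polynomial growth,*
$$\mathbb E[\chi(U)g(U)]=\sqrt{2/\pi}\;\mathbb E\chi(H).$$

*Proof.* The density of $U$ is $2\varphi(u)\Phi(\gamma u)$. Its product with $g$ is $2\varphi(0)\varphi(u/s)/s$, which gives the identity. Also $M(t)\ge-t$, and $1+M'(t)=\operatorname{Var}(N\mid N>-t)\in(0,1)$. ∎

### 2.2 Joint Behavior of Student and Teacher

Take profiles $(a,R,V)$ for the student and $(b,\tilde R,\tilde V)$ for the teacher. Define $\tilde s,\tilde H,\tilde f$ accordingly, and let $\tilde U=bG+\tilde H$. For $|C|\le s\tilde s$, let $(H,\tilde H)$ be jointly Gaussian with covariance $C$, independent of $G$, and set
$$\Gamma(C)=\alpha_\cap\,\mathbb E[f(U)\tilde f(\tilde U)].$$
By Cauchy–Schwarz, $0\le\Gamma\le s\tilde s$. Gaussian interpolation gives $\Gamma'(C)=\alpha_\cap\mathbb E[f'(U)\tilde f'(\tilde U)]$, so (1) and (2) imply
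$$0\le\Gamma'\le\alpha\,\mathbb E|f'(U)|=1-V<1 . \tag{4}$$
Hence $\Gamma$ has a unique fixed point $C_*\ge0$.

**Proposition 5.** *Every admissible loss has a profile at every $\alpha>0$. For any choice of profiles, in probability,*
$$\cos(w,\theta^*)\to a,\qquad\cos(\tilde w,\theta^*)\to b,\qquad\cos(w,\tilde w)\to q:=ab+C_* .$$

So $C_*$ is the limiting inner product between the errors of the two normalized models. We call the teacher *weaker* if $b<a$. By Lemma 10, this holds for the max-margin teacher of a max-margin student whenever $\tilde\alpha<\alpha$. It holds for every teacher once $\tilde\alpha$ is small enough.

### 2.3 The Condition for Generalization

Population SFT rotates the student toward the teacher along a great circle (Lemma 9). After a rotation by $\phi$, the limiting cosine with $\theta^*$ is
$$a\cos\phi+\rho\sin\phi,\qquad \rho:=\frac{b-aq}{\sqrt{1-q^2}} . \tag{5}$$
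Moreover,
$$b-aq=a(C_0-C_*),\qquad C_0:=\frac ba\,s^2 .$$
The teacher therefore helps exactly when $C_*<C_0$. For comparison, in this setting the sufficient condition of [GHL26] reads $C_*<sC_0$. The following inequality is the core of the paper.

**Proposition 6.** *If the student is the max-margin classifier and the teacher is admissible and weaker, then $C_*<C_0$.*

We do not solve for $C_*$. Instead we evaluate $\Gamma$ at the threshold $C_0$. There the teacher's margin is a rescaled copy of the student's margin plus independent noise, so the problem becomes one-dimensional. Two applications of Chebyshev's association inequality then give $\Gamma(C_0)<C_0$.

### 2.4 Optimization Guarantees

**Theorem 7.** *Let the student be the max-margin classifier, and let the teacher be admissible and weaker. Then $\rho>0$, and so*
$$\delta:=\frac1\pi\Big(\arccos a-\arccos\sqrt{a^2+\rho^2}\Big)>0 .$$
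*For all $r,\varepsilon>0$ there are $\tau,\eta_0>0$, independent of $d$, with the following property. If $\eta(1+d/B)\le\eta_0$ and $T=\lceil\tau/\eta\rceil$, then*
$$\liminf_{d\to\infty}\ \mathbb P\big[\mathcal L_{0/1}(\theta_0)-\mathcal L_{0/1}(\theta_T)\ge\delta-\varepsilon\big]\ge1-\varepsilon .$$
*The largest gain along the population gradient flow converges to $\delta$ in probability.*

**Theorem 8.** *Fix $\alpha,\lambda>0$, and let the student use $\ell(t)=\lambda^{-1}\log(1+e^{-t})$. There is a weaker admissible teacher with $\tilde S=S$ and $\rho<0$. With probability tending to one, $\mathcal L_{0/1}$ is then strictly increasing along the entire population gradient flow of SFT.*

## 3 A Numerical Example

We illustrate the formulas with approximate values obtained by quadrature. No proof depends on them. Take $\alpha=2$, and let the teacher be one gradient step on the student's full sample. Then
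$$a\approx0.83,\qquad b\approx0.75,\qquad C_*\approx0.19,\qquad C_0\approx0.28 .$$
The student is about 81% accurate and the teacher about 77%. Their errors have correlation $C_*/(s\tilde s)\approx0.5$. Since $sC_0\approx0.16<C_*$, the condition of [GHL26] fails. Nevertheless, SFT adds about 0.6 points of accuracy.

## 4 Outlook

Our teachers are exact minimizers. Gradient descent stopped after several steps is not of this form, and we do not know whether a converged student learns from each of its own earlier checkpoints. The harmful teacher in Theorem 8 uses a loss designed for the purpose, so it would also be useful to know which standard teachers help a regularized student. Finally, our proofs use isotropic Gaussian inputs throughout.

## References

- [AKLZ20] B. Aubin, F. Krzakala, Y. Lu, L. Zdeborová. Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. NeurIPS 2020.
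- [BK23] P. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. Preprint, 2023.
- [BK24] P. Bellec, T. Koriyama. Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070.
- [BM12] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. IEEE Trans. Inf. Theory, 2012.
- [Bur+23] C. Burns et al. Weak-to-strong generalization: eliciting strong capabilities with weak supervision. arXiv:2312.09390.
- [CPS24] M. Charikar, C. Pabbaraju, K. Shiragur. Quantifying the gain in weak-to-strong generalization. NeurIPS 2024.
- [CVD+24] L. Clarté et al. Analysis of bootstrap and subsampling in high-dimensional regularized regression. UAI 2024.
- [DKT19] Z. Deng, A. Kammoun, C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. arXiv:1911.05822.
- [DPR26] H. Dang, P. Patil, A. Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450.
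- [GB21] C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. arXiv:2109.11905.
- [GHL26] S. Geng, D. Hansen, J. Li. Weak-to-strong generalization is nearly inevitable (in linear models). arXiv:2605.05742.
- [Hau78] J. Hausman. Specification tests in econometrics. Econometrica, 1978.
- [JM13] A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. Information and Inference, 2013.
- [LGR+22] B. Loureiro et al. Fluctuations, bias, variance & ensemble of learners. ICML 2022.
- [ML19] X. Mai, Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization. arXiv:1905.13742.
- [MRSY19] A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.
- [SHN+18] D. Soudry et al. The implicit bias of gradient descent on separable data. JMLR, 2018.
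- [TOH15] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT 2015.
- [ZN26] M. Zeinalpour, A. Najafi. An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835.

## A Full Results

### A.1 Proof of Proposition 6

If $\alpha_\cap=0$, then $C_*=0<C_0$. So assume $\alpha_\cap>0$. By (4), $C-\Gamma(C)$ is strictly increasing, and it suffices to show $\Gamma(C_0)<C_0$. Throughout, functions inside an expectation are evaluated at $U$ unless another argument is shown.

*Reduction to one variable.* Put $q_0=b/a\in(0,1)$ and $\tilde H=q_0H+\sqrt{1-q_0^2}\,N'$, with $N'$ independent of $(G,H)$. This variable has variance $\tilde s^2$ and covariance $C_0$ with $H$. Under this coupling, $\tilde U=q_0U+\sqrt{1-q_0^2}\,N'$. Define
$$\bar f(u)=\frac{\alpha_\cap}{\alpha}\,\mathbb E\tilde f\Big(q_0u+\sqrt{1-q_0^2}\,N'\Big),\qquad\Delta=\bar f-q_0f .$$
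By the first equation in (1),
$$\Gamma(C_0)=\alpha\,\mathbb E[f\bar f]=C_0+\alpha\,\mathbb E[f\Delta].$$
We must therefore show that $\mathbb E[f\Delta]<0$.

*Properties of $\Delta$.* By (2) and $\alpha_\cap\le\alpha$, the function $\bar f$ is $q_0$-Lipschitz. It is strictly positive, because $\tilde f$ is continuous, nonnegative and not identically zero. Since $f(u)=(\kappa-u)_+$,
$$\Delta\text{ is nondecreasing on }(-\infty,\kappa),\qquad\Delta>0\text{ on }[\kappa,\infty). \tag{6}$$
Lemma 4 and the second equation in (1), applied to both models, give
$$\alpha\,\mathbb E[g\Delta]=\alpha_\cap\sqrt{2/\pi}\;\mathbb E\tilde f(\tilde H)-q_0a=\Big(\frac{\alpha_\cap}{\tilde\alpha}-1\Big)b\le0 . \tag{7}$$

*Comparing $f$ with $g$.* Let $I$ be the event $\{U<\kappa\}$, and let $c=a/s^2$. By Lemma 4, $g-cf$ is increasing on $(-\infty,\kappa)$. By Lemma 4 and (1),
$$\alpha\,\mathbb E[f(g-cf)]=a-cs^2=0 .$$
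The function $f$ is decreasing on $I$ and vanishes off $I$. Chebyshev's association inequality therefore gives
$$0=\mathbb E[f(g-cf)\mid I]\le\mathbb E[f\mid I]\;\mathbb E[g-cf\mid I].$$
Hence $c':=\mathbb E[g\mid I]/\mathbb E[f\mid I]\ge c$. It follows that $g-c'f$ is also increasing on $(-\infty,\kappa)$, and it has conditional mean zero on $I$.

*Conclusion.* By (6) and a second application of the association inequality,
$$\mathbb E[\Delta\,(g-c'f)\mathbf 1_I]\ge0 .$$
The complement of $I$ has positive probability, and on it $\Delta\,(g-c'f)=\Delta g>0$. Adding the two parts and using (7),
$$c'\,\mathbb E[f\Delta]<\mathbb E[g\Delta]\le0 .\qquad∎$$

### A.2 Gradient Flow Analysis

Let $\mathcal L$ be the population logistic loss on the teacher's labels. Let $\Theta_t$ solve $\dot\Theta=-\nabla\mathcal L(\Theta)$ with $\Theta_0=\theta_0$.

**Lemma 9.** *Suppose the angle between $\theta_0$ and $\psi$ lies in $(0,\pi/2)$. Then $\|\Theta_t\|\ge\langle\theta_0,\psi\rangle$, and the direction of $\Theta_t$ moves strictly monotonically along the shorter arc from $\theta_0$ to $\psi$, converging to $\psi$. The angle traversed by time $t$ depends only on $t$, $r$ and the initial angle, and it does so continuously.*

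*Proof.* Let $c_0=1/\sqrt{2\pi}$ and $\mu(t)=\mathbb E[\sigma(tN)N]$, so that $0<\mu(t)<c_0$ for $t>0$. By rotation invariance,
$$\dot\Theta=c_0\psi-\mu(\|\Theta\|)\,\Theta/\|\Theta\| .$$
This is a smooth planar equation that does not involve $d$. The quantity $\langle\Theta,\psi\rangle$ increases, which gives the norm bound. The angle $\omega$ between $\Theta$ and $\psi$ satisfies $\dot\omega=-c_0\sin\omega/\|\Theta\|$, and $\|\Theta_t\|\le r+c_0t$. Thus
$$\frac{d}{dt}\log\tan(\omega/2)\le-\frac{c_0}{r+c_0t},$$
so $\omega$ decreases to $0$. ∎

For a weaker teacher, $q\ge ab>0$, and $q<1$ because $b\ne a$. By Proposition 5, Lemma 9 applies with probability tending to one. The unit tangent to the arc at its start is proportional to $\psi-\cos(\theta_0,\psi)\theta_0/r$. So along the arc, the cosine with $\theta^*$ is given by (5), with $a,b,q$ replaced by the actual cosines. These converge to $a,b,q$.

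### A.3 Stochastic Analysis

*Proof of Theorem 7.* Proposition 6 gives $\rho>0$. The function (5) increases up to $\phi_*=\arctan(\rho/a)$, where it attains its maximum $\sqrt{a^2+\rho^2}$. At $\phi=\arccos q$ it equals $b<a$, so $\phi_*<\arccos q$.

Let $\tau$ be the time at which the planar flow with initial norm $r$ and initial angle $\arccos q$ has traversed the angle $\phi_*$. By Lemma 9 and Proposition 5, the gain at $\Theta_\tau$ converges to $\delta$ in probability. So does the largest gain along the flow.

It remains to compare SFT with the flow. The loss $\mathcal L$ is convex and $\frac14$-smooth, and $\|\nabla\mathcal L\|\le1$. For $\eta\le8$, the map $\theta\mapsto\theta-\eta\nabla\mathcal L(\theta)$ is therefore nonexpansive. One such step differs from running the flow for time $\eta$ by at most $\eta^2/8$. Hence the population iterates $\bar\theta_t$ satisfy
$$\|\bar\theta_T-\Theta_\tau\|\le T\eta^2/8+\eta .$$
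The minibatch noise is conditionally centered and has second moment at most $d/B$. Nonexpansiveness then gives
$$\mathbb E\|\theta_T-\bar\theta_T\|^2\le T\eta^2d/B .$$
Since $T\eta\le\tau+\eta$, both bounds tend to $0$ with $\eta_0$, uniformly in $d$. Finally, $\|\Theta_\tau\|\ge rq/2$ with probability tending to one, and outside a fixed ball $\mathcal L_{0/1}$ is Lipschitz uniformly in $d$. Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 8

We perturb the student's response and then recover a loss from the result.

The student's response is $f(u)=\frac{V}{\lambda R}\,\sigma(-\operatorname{prox}_{V\ell}(Ru))$. It is smooth, positive and bounded, with $-1<f'<0$. Since $g$ is unbounded, $f$ and $g$ are linearly independent. We can therefore choose smooth, compactly supported $\chi_1,\chi_2$ for which the matrix with columns $(\mathbb E[\chi_jf],\mathbb E[\chi_jg])$ is invertible.

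Set $b=a-\epsilon$ and $\tilde f=f+t_1\chi_1+t_2\chi_2$. Consider the first two equations of (1) for the pair $(b,\tilde f)$. They hold at $\epsilon=t_1=t_2=0$. By Lemma 4, their Jacobian in $(t_1,t_2)$ at that point is the matrix above with its rows rescaled. The implicit function theorem gives a solution with $t_1,t_2=O(\epsilon)$. For small $\epsilon>0$,
$$\tilde f>0,\qquad-1<\tilde f'<0,\qquad\tilde V:=1+\alpha\,\mathbb E\tilde f'(\tilde U)>0 .$$

The map $u\mapsto u+\tilde f(u)$ is an increasing bijection of $\mathbb R$. Define $\tilde\ell$, up to a constant, by
$$\tilde\ell'(u+\tilde f(u))=-\tilde f(u)/\tilde V .$$
This derivative is negative and increasing, so $\tilde\ell$ is admissible. Also $\operatorname{prox}_{\tilde V\tilde\ell}(u)=u+\tilde f(u)$. Hence $(b,1,\tilde V)$ is a profile of $(\tilde\ell,\alpha)$ with response $\tilde f$.

Take $\tilde S=S$. Under the coupling $H=sN$, $\tilde H=\tilde sN$,
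$$2\Gamma(s\tilde s)=s^2+\tilde s^2-\alpha\,\mathbb E\big(f(U)-\tilde f(\tilde U)\big)^2\ge2s\tilde s-O(\epsilon^2).$$
By (4), $V(s\tilde s-C_*)\le s\tilde s-\Gamma(s\tilde s)=O(\epsilon^2)$. Since $ab+s\tilde s=1-O(\epsilon^2)$, we obtain $q=1-O(\epsilon^2)$. Therefore
$$b-aq=-\epsilon+O(\epsilon^2)<0$$
for small $\epsilon$. When $\rho<0$, the function (5) is strictly decreasing on $[0,\pi/2]$. Lemma 9 and Proposition 5 finish the proof. ∎

## B Proof of Proposition 5

### B.1 Existence of a Profile

Let $L^2$ denote the square-integrable functions of $(G,N)$. Over $m_1,m_2\in\mathbb R$ and $P\in L^2$, consider
$$\min\ \alpha\,\mathbb E\ell(P)+\tfrac12(m_1^2+m_2^2)\quad\text{subject to}\quad\sqrt\alpha\,\|Y\|_2\le m_2,\qquad Y:=P-m_1G-m_2N .$$
The objective is convex and lower semicontinuous. It is coercive on the feasible set, because $\ell$ has an affine minorant and $\|P\|_2\le|m_1|+m_2+m_2/\sqrt\alpha$ there.

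Slater's condition holds. Indeed, choose $t_0$ with $\ell(t_0)<\infty$, and take $m_2=1$ and $P=\max(m_1G+N,t_0)$ with $m_1$ large. So there is a minimizer, with a Lagrange multiplier $\beta\ge0$. Stationarity gives $\Lambda\in(\beta/\sqrt\alpha)\,\partial\|\cdot\|_2(Y)$ such that
$$-\Lambda\in\partial\ell(P)\ \text{a.s.},\qquad m_1=\alpha\,\mathbb E[\Lambda G],\qquad m_2=\beta+\alpha\,\mathbb E[\Lambda N]. \tag{8}$$
In particular, $\Lambda\ge0$.

Suppose $\beta=0$. Then $\Lambda=0$ and $m_1=m_2=0$, so $P=0$ and $0\in\partial\ell(0)$. This contradicts admissibility. Hence $\beta>0$, and complementary slackness gives $\sqrt\alpha\|Y\|_2=m_2$.

Suppose $m_2=0$. Then $\mathbb E[\Lambda N]\ne0$ by (8), so $\Lambda\neq0$, $m_1>0$ and $P=m_1G$. The set $\partial\ell(t)$ has more than one element for only countably many $t$. Thus $\Lambda$ is a function of $G$ alone, which forces $\mathbb E[\Lambda N]=0$, a contradiction.

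So $m_2>0$. It follows that $\Lambda=Y/V$ with $V=m_2/\beta$, and that $m_1>0$. The inclusion in (8) now says $P=\operatorname{prox}_{V\ell}(m_1G+m_2N)$. Put $R=(m_1^2+m_2^2)^{1/2}$ and $a=m_1/R$, so that $Y=Rf(U)$ with $H=sN$. Slackness is the first equation in (1). The two equalities in (8) are the identities (3), which give the other two equations.

### B.2 An Upper Bound on the Training Objective

Fix any profile. Put $m_1=Ra$, $m_2=Rs$, and
$$J=\alpha\,\mathbb E\ell\big(\operatorname{prox}_{V\ell}(RU)\big)+R^2/2 .$$
The function $\ell\circ\operatorname{prox}_{V\ell}$ is the Moreau envelope of $\ell$ minus the square of a Lipschitz function. It is therefore pseudo-Lipschitz, meaning that its local Lipschitz constant grows at most linearly. In particular, $J$ is finite.

Write $y_ix_i=G_i\theta^*+W_i$. Here $G_i=|\langle\theta^*,x_i\rangle|$, and $W_i$ is an independent standard Gaussian in $(\theta^*)^\perp\cong\mathbb R^p$, with $p=d-1$. Let $Z$ and $W$ have rows $y_ix_i$ and $W_i$, for $i\in S$, and let $\mathbf G=(G_i)_{i\in S}$.

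Let $\mathsf{OPT}$ be the minimum value in Definition 1. With $\ell^*$ the convex conjugate of $\ell$, the dual objective is
$$D(\nu)=-\sum_{i\in S}\ell^*(-\nu_i)-\frac{\|Z^\top\nu\|^2}{2d}.$$
A large multiple of $\theta^*$ puts every margin in the interior of the domain of $\ell$. Fenchel duality thus gives $\mathsf{OPT}=\sup D$. The Fenchel–Young inequality gives, for every $\nu$,
$$\frac d2\big\|w-Z^\top\nu/d\big\|^2\le\mathsf{OPT}-D(\nu). \tag{9}$$

We use Gordon's inequality in the following form [TOH15, Theorem 3]. Let $K$ be compact, let $\chi$ be continuous on $K$, and let $\mathbf N\in\mathbb R^{S}$ and $\mathbf N'\in\mathbb R^p$ be independent standard Gaussian vectors. Then for all $t$,
$$\mathbb P\Big[\min_{\nu\in K}\ m_2\|W^\top\nu\|+\chi(\nu)<t\Big]\le2\,\mathbb P\Big[\min_{\nu\in K}\ m_2\|\nu\|\|\mathbf N'\|+m_2\langle\nu,\mathbf N\rangle+\chi(\nu)\le t\Big].$$

Fix $\epsilon>0$, and set $\chi(\nu)=(m_1+\epsilon)\langle\nu,\mathbf G\rangle+\sum_i\ell^*(-\nu_i)$. Since $\|Z^\top\nu\|^2=\langle\nu,\mathbf G\rangle^2+\|W^\top\nu\|^2$, completing squares gives
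$$D(\nu)\le\frac d2\big((m_1+\epsilon)^2+m_2^2\big)-\big(m_2\|W^\top\nu\|+\chi(\nu)\big). \tag{10}$$

Let $U_i=aG_i+sN_i$ and $e_i=(Rf(U_i)-\epsilon G_i)_+$. By (1), $\|e\|^2/d$ converges to a limit strictly below $m_2^2$. So $\|e\|\le m_2\|\mathbf N'\|$ with probability tending to one. On this event, for every $\nu$,
$$\begin{aligned}m_2\|\nu\|\|\mathbf N'\|+m_2\langle\nu,\mathbf N\rangle+\chi(\nu)&\ge\sum_i\big[\nu_i(RU_i+\epsilon G_i+e_i)+\ell^*(-\nu_i)\big]\\&\ge-\sum_i\ell\big(\operatorname{prox}_{V\ell}(RU_i)\big).\end{aligned}$$
The last step uses Fenchel–Young, the monotonicity of $\ell$, and $\epsilon G_i+e_i\ge Rf(U_i)$.

Now apply Gordon's inequality conditionally on $\mathbf G$, along increasing compact boxes that exhaust the domain of $\chi$. The function $\chi$ is continuous on each box, and the bound above does not depend on the box. Combining this with (10) and the law of large numbers, and then letting $\epsilon\to0$, we obtain
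$$\mathsf{OPT}/d\le J+o_{\mathbb P}(1). \tag{11}$$

### B.3 A Matching Dual Vector

We use state evolution for approximate message passing with two columns, in the following form ([JM13]; [GB21, Theorem 1 and §3.2]).

Let $A\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,1/p)$ entries, with $n/p\to\bar\alpha\in(0,\infty)$. Let $\xi_1,\dots,\xi_n$ be independent of $A$, with empirical law converging, together with its second moments, to the law of $\xi$. Let $F_1,F_2$ be Lipschitz. Let $(v_1^0,v_2^0)$ have i.i.d. centered Gaussian rows, independent of everything else. For $k=1,2$, iterate
$$h_k^t=Av_k^t-F_k(h_k^{t-1},\xi),\qquad v_k^{t+1}=A^\top F_k(h_k^t,\xi)-\bar\alpha\,\mathbb E[\partial_hF_k(H_k^t,\xi)]\,v_k^t .$$
Here $F_k$ acts coordinatewise, and the subtracted term is omitted from $h_k^0$. Then coordinate averages of pseudo-Lipschitz functions of finitely many iterates converge in probability to Gaussian expectations. The $h_k^t$ are replaced by centered jointly Gaussian $H_k^t$, independent of $\xi$, and the $v_k^t$ by centered jointly Gaussian $X_k^t$. The pair $X^0$ has the initial law and is independent of the later $X^t$, and
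$$\mathbb E[H_k^tH_l^{t'}]=\mathbb E[X_k^tX_l^{t'}],\qquad\mathbb E[X_k^{t+1}X_l^{t'+1}]=\bar\alpha\,\mathbb E[F_k(H_k^t,\xi)F_l(H_l^{t'},\xi)].$$

We apply this with rows $A_i=W_i/\sqrt p$ for $i\in S\cup\tilde S$, with $\xi_i=(G_i,\mathbf 1_{i\in S},\mathbf 1_{i\in\tilde S})$, and with
$$F_1(h,\xi_i)=\mathbf 1_{i\in S}\,f(aG_i+h),\qquad F_2(h,\xi_i)=\mathbf 1_{i\in\tilde S}\,\tilde f(bG_i+h).$$
Initialize with variances $s^2,\tilde s^2$ and covariance $C_*$. By (1) and $\Gamma(C_*)=C_*$, these three values are the same at every iteration.

Let $c_t=\mathbb E[X_1^tX_1^{t+1}]$. Then $c_{t+1}=\Gamma_1(c_t)$, where $\Gamma_1$ is the map $\Gamma$ for two copies of the student. By (4), $\Gamma_1$ is a contraction, and by (1) its fixed point is $s^2$. Hence $c_t\to s^2$.

Write $o_t$ for a quantity whose size tends to zero in probability when first $d\to\infty$ and then $t\to\infty$. We have just shown that $\|v_1^{t+1}-v_1^t\|/\sqrt d=o_t$.

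Define $\nu^t=(R/V)F_1(h_1^t,\xi)$, restricted to $S$. By the third equation in (1),
$$A^\top F_1(h_1^t,\xi)=Vv_1^t+(v_1^{t+1}-v_1^t).$$
By (3), $\langle\nu^t,\mathbf G\rangle/d\to Ra$. Therefore
$$Z^\top\nu^t/d=R\big(a\theta^*+v_1^t/\sqrt d\big)+o_t , \tag{12}$$
and this vector has squared norm $R^2+o_t$.

Let $P_i=\operatorname{prox}_{V\ell}\big(R(aG_i+h_{1,i}^t)\big)$. Then $-\nu_i^t\in\partial\ell(P_i)$, so $-\ell^*(-\nu^t_i)=\ell(P_i)+\nu^t_iP_i$. By (1) and (3),
$$\frac1d\sum_{i\in S}\nu_i^tP_i\ \to\ \frac{R^2}{V}\,\alpha\,\mathbb E\big[f(U)(U+f(U))\big]=\frac{R^2}V\big(a^2V-(1-V)s^2+s^2\big)=R^2 .$$
Hence $D(\nu^t)/d=J+o_t$. Combining this with (9), (11) and (12) gives
$$w=R\big(a\theta^*+v_1^t/\sqrt d\big)+o_t .$$
The same argument applied to the teacher gives $\tilde w=\tilde R\big(b\theta^*+v_2^t/\sqrt d\big)+o_t$.

The vectors $v_k^t$ are orthogonal to $\theta^*$, and
$$\|v_1^t\|^2/d\to s^2,\qquad\|v_2^t\|^2/d\to\tilde s^2,\qquad\langle v_1^t,v_2^t\rangle/d\to C_* .$$
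The three limits in Proposition 5 follow. ∎

## C Additional Computations

**Lemma 10.** *(i) Every admissible teacher has $b^2\le2\tilde\alpha$. (ii) If both models are max-margin classifiers and $\tilde\alpha<\alpha$, then $b<a$.*

*Proof.* (i) Let $\tilde g$ be the function of Lemma 4 for the teacher. By (1), Lemma 4 and Cauchy–Schwarz,
$$\frac{b^2}{\tilde s^2}=\tilde\alpha\,\frac{\big(\mathbb E[\tilde f(\tilde U)\tilde g(\tilde U)]\big)^2}{\mathbb E\tilde f(\tilde U)^2}\le\tilde\alpha\,\mathbb E\tilde g(\tilde U)^2=\tilde\alpha\sqrt{2/\pi}\;\frac{\mathbb EM(bN)}{\tilde s}.$$
Now use $M(t)\le1+|t|$ and $\tilde s\le1$.

(ii) Put $k=\kappa/s$, $\Phi_1(t)=\mathbb E(t-N)_+$ and $\Phi_2(t)=\frac12\mathbb E(t-N)_+^2$. The first two equations in (1) are equivalent to
$$\gamma=\alpha\sqrt{2/\pi}\,\Phi_1(k),\qquad1=2\int_0^\infty\frac{\Phi_2(k-y)}{\Phi_2(k)}\cdot\frac{\Phi_2(k)}{\Phi_1(k)}\,e^{-y^2/(2\gamma^2)}\,dy .$$
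The function $\Phi_2$ is an iterated integral of $\varphi$, so it is log-concave, and $\Phi_2'=\Phi_1$. Both ratios are therefore nondecreasing in $k$. The second is analytic and nonconstant, hence strictly increasing. So the integral is strictly increasing in both $k$ and $\gamma$.

Suppose $\tilde\alpha<\alpha$ but $\tilde\gamma\ge\gamma$. The first equation forces $\tilde k>k$, and then the second cannot hold for both models. Hence $\tilde\gamma<\gamma$, that is, $b<a$. ∎
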